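# A Trichotomy for Sliding Window Maximization: Constant, Square-Root or Linear Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sliding window algorithms for maximization are usually designed one objective at a time, and the known frameworks give only sufficient conditions for small memory. We classify the memory requirements of a whole class of problems. In a *selection problem*, one chooses at most $k$ of the last $w$ items to maximize a bounded objective, which is accessed through an oracle on sets of items. We assume that $k$ is fixed, that the optimum is bounded away from zero, and that the family of instances is closed under restriction and limits. We do not assume submodularity, subadditivity or a triangle inequality.

We prove that every such problem has two thresholds $\alpha_{\rm win}\le\alpha_{\rm ins}$. For a fixed approximation ratio $\alpha<1$, the optimal number of stored items is $O(1)$ below the first, $\Theta(\sqrt w)$ strictly between them, and $\Theta(w)$ above the second. The second threshold is the one for insertion-only streams. The upper bounds come from deterministic algorithms that are the same for all problems up to the choice of two parameters. Their constants depend on the problem and on $\alpha$, and are very large. The lower bounds hold for randomized algorithms that only estimate the optimum. We apply the classification to subadditive and diversity objectives, and show that the two thresholds coincide for every continuous function of the distances in metrics of negative type, such as $\ell_1$.

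## 1 INTRODUCTION

In the sliding window model [7], items arrive one at a time and only the last $w$ of them count. An algorithm with little memory faces two difficulties. It must discard items before it knows whether they will be useful. In addition, the items that justified discarding them may expire first. The first difficulty is present in insertion-only streams, while the second is specific to windows. We ask what the second one costs.

**Sliding Window Frameworks.** Exponential histograms [7] and smooth histograms [4] handle functions with suitable additivity or smoothness. For maximization, Borassi, Epasto, Lattanzi, Vassilvitskii and Zadimoghaddam [3] replaced these conditions by an algorithmic primitive, the mergeable summary, and applied it to subadditive, submodular and diversity objectives. The primitive has to be designed anew for each problem, and nothing indicates whether the resulting ratio is the best possible. They closed by asking for a structural understanding of sliding window problems that would give both upper and lower bounds.

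The known bounds suggest a pattern. For monotone submodular maximization, ratio $1/3-\epsilon$ needs very little memory, ratio $1/2-\epsilon$ is attainable with about $\sqrt w$ items [8], and beating $1/2$ needs linear memory when $k$ is large [10]. One might expect finer trade-offs, with memory $\log w$, $w^{1/3}$ or $w^{2/3}$, at least for less regular objectives. We show that there are none.

**Our Results.** A *selection problem* asks for at most $k$ items of maximum value. Here $k$ is fixed, values lie in $[0,1]$, and an approximation is required whenever the optimum is at least a fixed $m>0$. An oracle reports values, distances, feasibility or other bounded data about sets of stored items. The family of instances must be closed under restriction and under limits. Section 3.1 gives the definitions. Once $k$ and the range of values are fixed, the class includes the subadditive, submodular and diversity problems of [3].

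**Theorem 1.1 (Trichotomy).** *Every selection problem has thresholds $0\le\alpha_{\rm win}\le\alpha_{\rm ins}\le1$ such that, for each fixed $\alpha\in(0,1)$ different from both, the optimal number of items stored by an $\alpha$-approximation in the oracle model is as in Table 1. The upper bounds are deterministic. The lower bounds hold for randomized algorithms with unlimited auxiliary memory, even if they only estimate the optimum.*

| Ratio | Insertion-only, length $w$ | Sliding window, size $w$ |
|---|---|---|
| $\alpha<\alpha_{\rm win}$ | $O(1)$ | $O(1)$ |
| $\alpha_{\rm win}<\alpha<\alpha_{\rm ins}$ | $O(1)$ | $\Theta(\sqrt w)$ |
| $\alpha>\alpha_{\rm ins}$ | $\Theta(w)$ | $\Theta(w)$ |

*Table 1: The three regimes. Constants in the upper bounds depend on the problem and on $\alpha$. Constants in the lower bounds depend only on $k$, and polynomially so.*

Three consequences hold for every selection problem, up to an arbitrarily small loss in the ratio.

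- A sublinear insertion-only algorithm yields a sliding window algorithm with the same ratio and $O(\sqrt w)$ items.
- A sliding window algorithm with $o(\sqrt w)$ items yields one with $O(1)$ items. A single universal summary achieves this, so no problem-specific primitive can give a better ratio in that regime.
- Neither randomization nor settling for the value of a solution changes the order of the memory.

The lower bounds also hold when memory is counted in bits, provided the number of queries is bounded and item names are long enough (Theorem 4.3).

Both thresholds are described by finite configurations that we call *obstructions*. To obtain an optimal algorithm, it is enough to prove an inequality about these configurations, with no reference to streams. For fixed $k$, we obtain in this way ratio $1/3-\epsilon$ for all ten diversity measures of [3], where the ratio in [3] is at most $1/5$. For eight of them we show that the middle regime is nonempty. In metrics of negative type, of any dimension, we prove that $\alpha_{\rm win}=\alpha_{\rm ins}$ for every continuous function of the distances. This raises the ratio for diversity to $1/2-\epsilon$ in $\ell_1$, Euclidean and Jaccard distance.

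The generality has a price. Our constants come from repeated use of Ramsey's theorem, so the algorithms determine what is possible and are not meant to be run. For growing $k$ they do not supersede those of [3].

The main step is the gap below $\sqrt w$. We build a summary of bounded size with the following property: *if it fails on one stream, then the items in its memory, together with the optimum it missed, form a hard instance for all algorithms.*

**Roadmap.** Section 2 discusses earlier work. Section 3 defines the thresholds and gives the algorithms. Section 4 proves the lower bounds, and Section 5 contains the applications.

## 2 RELATED WORK

**Frameworks.** Smooth histograms [4] start a copy of an insertion-only algorithm at every time, and delete the copies that lie between two of similar value. Krauthgamer and Reitblat [14] extended the method to almost-smooth functions, and Chen, Nguyen and Zhang [5] gave a reduction for submodular maximization. These reductions, like that of [3], can lose a constant factor. We use the same deletion rule, but compare the entire memories of two copies up to isomorphism, and apply the rule recursively.

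**Classification results.** Ganardi, Hucke, Lohrey, Mamouras and Starikovskaya [11] show that deterministic sliding window membership in a regular language takes constant, logarithmic or linear space. Their inputs are words over a fixed alphabet, whereas our items can have arbitrary relations to one another. We know of no earlier classification for optimization problems. Our use of Ramsey's theorem [15] follows the construction of indiscernible sequences in model theory, and Yao's use of it for data structure lower bounds [17].

### 2.1 Specific Sliding Window Algorithms

**Submodular maximization.** Threshold greedy gives ratio $1/2-\epsilon$ in insertion-only streams [1]. Feldman, Norouzi-Fard, Svensson and Zenklusen [10] proved this optimal for large $k$ by hiding each optimal item among indistinguishable ones. Our flat obstructions abstract that construction. Epasto, Lattanzi, Vassilvitskii and Zadimoghaddam [8] obtain the same ratio in windows by scanning chunks of length $\sqrt w$ backward. We reuse their idea in Theorem 3.8.

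**Metric problems.** Cohen-Addad, Schwiegelshohn and Sohler [6] approximate the diameter within $1/3-\epsilon$ and prove an $\Omega(w^{1/3})$ bound for beating $1/3$ in the distance-oracle model (see also Guha [13]). Blank et al. [2] obtain $1/(1+\sqrt3)-\epsilon$ for Euclidean diameter, even with arbitrary expiration times. Epasto, Mahdian, Mirrokni and Zhong [9] treat diversity in $d$-dimensional Euclidean space.

The closest work is that of Giliberti, Hajiaghayi and Monemizadeh [12] on $k$-center. They obtain factor $4+\epsilon$ with memory independent of $w$, factor $2+\epsilon$ with $O(\sqrt w)$ points, and an $\Omega(\sqrt w)$ bound at factor $4$. Their lower bound hides points in one random phase out of $\sqrt w$, as ours does. Their algorithm also starts a fresh scan whenever it prunes. Their arguments are specific to $k$-center, which is not a selection problem in our sense.

## 3 A GENERAL APPROACH TO SELECTION PROBLEMS

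### 3.1 The Model

Fix integers $k,D\ge1$ and a number $m\in(0,1]$.

**Definition 3.1 (Selection problem).** An *instance* is a finite set $V$ of items with an oracle $g:2^V\to[0,1]^D$. The objective $f$ is the first coordinate of $g$, and
$$\mathrm{OPT}(X)=\max\{f(Y):Y\subseteq X,\ |Y|\le k\}.$$
A *selection problem* is a class of instances such that:

(i) it is closed under renaming items and under restriction to subsets of $V$;

(ii) for each $V$, the oracles on $V$ in the class form a closed subset of $([0,1]^D)^{2^V}$.

Infeasible sets are given objective value $0$. The other coordinates of $g$ can report distances, independence in a matroid, or suitably scaled values of large sets.

A stream $x_1,x_2,\dots$ lists the items of an instance in any order. Repeated data points count as distinct items. The window $W$ consists of the last $w$ items, or all of them if fewer have arrived. The insertion-only problem is the case of streams of length at most $w$.

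**Definition 3.2 (Algorithms).** An algorithm in the *oracle model* retains at most $s$ items between arrivals. At each arrival it may query $g$ on any sets formed from the retained items and the new one. It learns nothing about an item except its arrival time and the answers to these queries.

An *$\alpha$-approximation* outputs a set $Y\subseteq W$ of at most $k$ retained items, with $f(Y)\ge\alpha\,\mathrm{OPT}(W)$ whenever $\mathrm{OPT}(W)\ge m$. An *$\alpha$-estimator* outputs a number $v\le\mathrm{OPT}(W)$, with $v\ge\alpha\,\mathrm{OPT}(W)$ whenever $\mathrm{OPT}(W)\ge m$. A randomized algorithm must meet its guarantee with probability at least $2/3$ at each fixed time of each fixed stream.

An $\alpha$-approximation gives an $\alpha$-estimator by reporting $f(Y)$.

### 3.2 Obstructions

Tuples have distinct entries, and we also treat them as sets.

**Definition 3.3 (Indistinguishability).** Let $P$ be a set of items.

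- For tuples $x,y$ of equal length and disjoint from $P$, write $x\equiv_P y$ if $g(Q\cup\{x_i:i\in I\})=g(Q\cup\{y_i:i\in I\})$ for every $Q\subseteq P$ and every set $I$ of positions.
- A set $B$ disjoint from $P$ is *symmetric over $P$* if, for $Q\subseteq P$ and $S\subseteq B$, the value $g(Q\cup S)$ depends only on $Q$ and $|S|$.
- A sequence of disjoint tuples of equal length is *stationary* if the concatenations of any two subsequences with the same number of terms are related by $\equiv_\emptyset$.

The next definition describes how an insertion-only stream can hide a solution. It depends on an integer $n\ge1$, called the *order*.

**Definition 3.4 (Episode).** A *block for $o$ over $P$*, where $o\notin P$, is one of the following:

- the *open* block $(o)$;
- a *hiding* block, which is a tuple $B$ of $n$ items outside $P\cup\{o\}$ such that $B\cup\{o\}$ is symmetric over $P$.

Let $O=(o_1,\dots,o_j)$ be disjoint from $P$. An *episode for $O$ over $P$* is a concatenation $B_1\cdots B_j$, where $B_i$ is a block for $o_i$ over $P\cup B_1\cup\dots\cup B_{i-1}$ and no hiding block meets $O$. The episode is *hiding* if all its blocks are.

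An episode over $P$ is also an episode over any subset of $P$.

In a window, the adversary can also hide *which* episode matters. It presents many episodes that look alike, and lets the window begin at one of them.

**Definition 3.5 (Obstruction).** An *obstruction of order $n$* consists of an instance of the problem, a tuple $O=(o_1,\dots,o_\ell)$ with $\ell\le k$ and $f(O)\ge m$, an index $0\le j\le\ell$, and tuples $E_1,\dots,E_n,F_1,\dots,F_n,C$ such that:

(O1) each $E_p$ is a hiding episode for $(o_1,\dots,o_j)$ over $E_1\cup\dots\cup E_{p-1}$;

(O2) the sequence $E_1,\dots,E_n,F_1,\dots,F_n$ is stationary and disjoint from $O$;

(O3) $C$ is an episode for $(o_{j+1},\dots,o_\ell)$ over $\bigcup_p(E_p\cup F_p)$, and contains none of $o_1,\dots,o_j$.

Its *live set* is $\Lambda=F_1\cup\dots\cup F_n\cup C$, and its *ratio* is $\mathrm{OPT}(\Lambda)/f(O)$. It is *flat* if $j=0$, in which case it is just an episode for $O$ over $\emptyset$.

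Let $a_n$ be the infimum of the ratios of obstructions of order $n$, and let $b_n$ be the infimum over flat ones. Both are capped at $1$.

We can *trim* an obstruction to any smaller order. To do so, shorten the hiding blocks, delete the corresponding positions of the $F_p$, and drop terms of the sequence. Trimming does not increase the ratio, so $a_n$ and $b_n$ are nondecreasing. Define
$$\alpha_{\rm win}=\lim_n a_n\ \le\ \alpha_{\rm ins}=\lim_n b_n .$$

Our algorithms use the oracle $g_\delta$ obtained by rounding each coordinate down to a multiple of $\delta$. It takes finitely many values. A *$\delta$-obstruction* is defined as above with $g_\delta$ in Definition 3.3. The condition $f(O)\ge m$ and the function $\mathrm{OPT}$ still refer to the exact objective.

**Lemma 3.6.** *If $\alpha<a_n$, there is $\delta>0$ such that every $\delta$-obstruction of order $n$ satisfies $\mathrm{OPT}(\Lambda)>\alpha f(O)+\delta$. If $\alpha<b_n$, the same holds for flat $\delta$-obstructions.*

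*Proof.* Otherwise there are counterexamples with $\delta\to0$. Restrict each to its at most $2kn^2+kn+k$ named items. There are finitely many choices of $\ell$, $j$ and the set of open blocks. So, after renaming, a subsequence shares the same items and tuples, and a further subsequence of its oracles converges. The limit belongs to the problem by Definition 3.1.

Two values with equal roundings differ by less than $\delta$ in each coordinate. Hence the limit is an exact obstruction, flat if the counterexamples are. It has $f(O)\ge m$ and ratio at most $\alpha$, a contradiction. □

In the rest of this section, $n$ and $\delta$ are fixed and Definitions 3.3 and 3.4 refer to $g_\delta$. A quantity is *bounded* if it has a bound in terms of $k,D,n,\delta$ and any other parameters named. Every algorithm outputs the set of at most $k$ stored items of $W$ with the largest rounded value. By Lemma 3.6, it is an $\alpha$-approximation as soon as the stored items of $W$ include the live set of a suitable $\delta$-obstruction for an optimal solution $O$.

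### 3.3 Insertion-Only Streams and Square-Root Memory

The *tracker* $T(P)$ has a fixed set $P$ of parameter items and reads items outside $P$. It keeps sets $L_1,\dots,L_k$, initially empty, whose union is its *content*.

An arriving item $x$ is *covered at level $i$* if $L_i$ contains $n+k$ items that, together with $x$, form a symmetric set over $P\cup L_1\cup\dots\cup L_{i-1}$. If $x$ is covered at every level, it is *rejected*. Otherwise it is *accepted*, and added to $L_i$ for the least $i$ at which it is not covered. Nothing is ever removed.

**Lemma 3.7.** *The content of $T(P)$ has size bounded in terms of $|P|$. If the tracker has read $o_1,\dots,o_\ell$ in this order, possibly among other items, and $\ell\le k$, then its content includes an episode for $(o_1,\dots,o_\ell)$ over $P$. If all the $o_i$ were rejected, the episode can be taken hiding.*

*Proof.* Suppose the sizes of $L_1,\dots,L_{i-1}$ are bounded. These sets then change a bounded number of times. Consider a period in which they do not change, and color each set $S$ of at most $n+k+1$ items by the list of values $g_\delta(Q\cup S)$, for $Q\subseteq P\cup L_1\cup\dots\cup L_{i-1}$. The number of colors is bounded.

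Apply Ramsey's theorem once for each size of $S$. It gives a bounded $R$ such that any $R$ items include $n+k+1$ that form a symmetric set over $P\cup L_1\cup\dots\cup L_{i-1}$. If $R$ items were added to $L_i$ during the period, the last member of such a set would have been covered at level $i$. So $|L_i|$ is bounded, and the first claim follows by induction on $i$.

If $o_i$ was covered at level $i$ on arrival, let $B_i$ consist of $n$ of the covering items, chosen outside $\{o_1,\dots,o_\ell\}$. Otherwise $o_i$ was added at a level at most $i$, and we set $B_i=(o_i)$. In both cases $B_i\subseteq L_1\cup\dots\cup L_i$ once $o_i$ has been read. Therefore $B_1,\dots,B_{i-1}$ lie in $L_1\cup\dots\cup L_{i-1}$ when $o_i$ arrives, and $B_1\cdots B_\ell$ is the required episode. □

**Theorem 3.8.** *If $\alpha<\alpha_{\rm ins}$, there are deterministic $\alpha$-approximations that store $O(1)$ items in insertion-only streams and $O(\sqrt w)$ items in sliding windows.*

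*Proof.* Choose $n$ with $b_n>\alpha$, and choose $\delta$ by Lemma 3.6. Suppose $\mathrm{OPT}(W)\ge m$ and $T(\emptyset)$ has read exactly the items of $W$, in any order. By Lemma 3.7, its content includes the live set of a flat $\delta$-obstruction for an optimal solution. This proves the first claim.

For the second we follow [8]. Cut the stream into chunks of length $\lceil\sqrt w\rceil$ and buffer the current chunk. When a chunk is complete, feed it to a new tracker from newest item to oldest. The tracker passes through $O(1)$ distinct states, since it changes only when it accepts an item. From each of these states, continue a separate tracker on all later arrivals until the chunk has wholly expired. This uses $O(\sqrt w)$ items in total.

If $W$ begins in the buffered chunk, all of $W$ is stored. Otherwise, consider the state that the backward scan reached after reading the first item of $W$. Its continuation is a tracker that has read exactly $W$. □

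### 3.4 A Universal Summary

We now define a summary $U_N(P)$ by recursion on $N$. Like a tracker, it has parameter items $P$ and reads items outside $P$. The summary $U_0(P)$ stores nothing.

For $N\ge1$, the summary runs a tracker $T(P)$ on everything it reads. We call the content $M$ of this tracker the *anchors*. A *phase* is a maximal run of consecutive items that this tracker rejects, so $M$ is constant during a phase.

The summary also keeps a list of times called *checkpoints*. Each checkpoint $c$ owns a tracker $T_c$. If $c$ lies in the current phase, it also owns a recursive summary $U_c$. We write $X_c$ for the content of $U_c$, listed in arrival order. The *content* of a summary is the set of items it has read that are stored in any of its components.

> **Algorithm 1: $U_N(P)$ on the arrival of $x_\tau$.**
>
> 1. Feed $x_\tau$ to the anchor tracker.
> 2. Make $\tau$ a checkpoint, with a new tracker $T_\tau=T(P)$.
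> 3. If $x_\tau$ was accepted in step 1, erase all recursive summaries. Otherwise start $U_\tau=U_{N-1}(P\cup M)$.
> 4. Feed $x_\tau$ to all checkpoint trackers, recursive summaries and bridge trackers.
> 5. If $x_\tau$ was rejected in step 1, repeat the following while the current phase has non-consecutive checkpoints $c<c'$ with $X_c\equiv_{P\cup M}X_{c'}$:
>    - Delete the checkpoints strictly between $c$ and $c'$, everything they own, and the bridges at them.
>    - Join $c$ and $c'$ by a *bridge*. It consists of frozen copies $X=X_c$ and $X'=X_{c'}$, and a new tracker $T(P\cup M\cup X\cup X')$ that reads the items after $x_\tau$.

The first and the latest time are always checkpoints. If $c<c'$ are consecutive checkpoints with $c'>c+1$, then they lie in one phase and are joined by a bridge. That bridge was created at a time $\tau\ge c'$ in the same phase.

**Lemma 3.9.** *The content of $U_N(P)$ has size bounded in terms of $N$ and $|P|$.*

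*Proof.* We use induction on $N$. By Lemma 3.7, $|M|$ is bounded. The tuples $X_c$ then have bounded length, so they fall into a bounded number of classes of $\equiv_{P\cup M}$.

After step 5, each class contains at most two checkpoints of the current phase, because three would include a non-consecutive pair. Thus each phase retains a bounded number of checkpoints. There are at most $|M|+1$ phases, and $|M|$ checkpoints outside phases. Bridges join consecutive checkpoints, so their number is bounded too. Each checkpoint and each bridge stores a bounded number of items. □

Fix a time $t$ at which the summary read an item. Call the items from $x_t$ onward *live* and the earlier ones *expired*. Let $O=(o_1,\dots,o_\ell)$, with $0\le\ell\le k$, be live items in arrival order.

**Definition 3.10 (Ladder).** A *ladder of height $N$ for $O$ over $P$* has, for each $p=1,\dots,N$, an index $0\le j_p\le\ell$, a tuple $E_p$ of expired items, and tuples $F_p,C_p$ of live items, such that:

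(L1) $E_p$ is a hiding episode for $(o_1,\dots,o_{j_p})$ over $P\cup E_1\cup\dots\cup E_{p-1}$;

(L2) $F_p\equiv_{P\cup E_1\cup\dots\cup E_p}E_{p+1}\cdots E_N$;

(L3) $C_p$ is an episode for $(o_{j_p+1},\dots,o_\ell)$ over $P\cup E_1\cup\dots\cup E_p\cup F_p$, and contains none of $o_1,\dots,o_{j_p}$.

In words, the expired episodes can be cut at any point, and everything after the cut can be replaced by live items without changing any oracle answer.

**Lemma 3.11.** *For every such $t$ and $O$, the content of $U_N(P)$ includes a ladder of height $N$ for $O$ over $P$.*

*Proof.* We use induction on $N$. For $N=0$ there is nothing to prove.

Suppose first that $t$ is a checkpoint. The tracker $T_t$ has read exactly the live items, so it holds a live episode $C$ for $O$ over $P$. For every $p$, take $j_p=0$, $E_p=F_p=\emptyset$ and $C_p=C$.

Otherwise $c<t<c'$ for consecutive checkpoints $c,c'$. Let their bridge have been created at time $\tau\ge c'$, with frozen tuples $X,X'$. Let $M$ denote the anchors during that phase. These arrived before $c$, so they are expired, and they are still stored. Let $o_1,\dots,o_j$ be the items of $O$ that arrived by time $\tau$. We collect four objects.

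1. The items $o_1,\dots,o_j$ arrived during the phase, so the anchor tracker rejected them. By Lemma 3.7, $M$ includes a hiding episode $E_1$ for them over $P$. Put $j_1=j$.

2. At time $\tau$, the summary $U_c$ had read $x_c,\dots,x_\tau$ and had content $X$. By induction, $X$ includes a ladder of height $N-1$ for $(o_1,\dots,o_j)$ over $P\cup M$, with the same $t$. Denote its parts by $j_p,E_p,F_p,C'_p$ for $p=2,\dots,N$.

3. Let $F_1$ consist of the entries of $X'$ in the positions that $E_2\cdots E_N$ occupies in $X$. These entries arrived at time $c'$ or later, so they are live. Since $X\equiv_{P\cup M}X'$, we have $F_1\equiv_{P\cup M}E_2\cdots E_N$.

4. The bridge tracker has read $o_{j+1},\dots,o_\ell$. So it holds an episode $C^*$ for them over $P\cup M\cup X\cup X'$. All items of $C^*$ arrived after $\tau$, and hence are live.

Set $C_1=C^*$, and $C_p=C'_pC^*$ for $p\ge2$. Conditions (L1) and (L2) follow from items 1–3, because $E_1\subseteq M$.

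For (L3), note that all the tuples $E_p$, $F_p$ and $C'_p$ lie in $M\cup X\cup X'$. Hence the blocks of $C^*$ are blocks over everything that (L3) requires. The disjointness conditions hold by induction and by arrival times: $M\cup X\cup X'$ and $o_1,\dots,o_j$ arrived by time $\tau$, while $C^*$ and $o_{j+1},\dots,o_\ell$ arrived afterwards. □

**Theorem 3.12.** *If $\alpha<\alpha_{\rm win}$, then for suitable $n,\delta,N$ the summary $U_N(\emptyset)$ stores $O(1)$ items and gives an $\alpha$-approximation for all window sizes simultaneously.*

*Proof.* Choose $n$ with $a_n>\alpha$, and choose $\delta$ by Lemma 3.6. Let $W$ begin at time $t$, and let $O$ be an optimal solution in arrival order, with $f(O)\ge m$. Take the ladder of height $N$ given by Lemma 3.11.

Color each set of indices $p_1<\dots<p_r$, with $r\le2n+k$, by $(j_{p_1},\dots,j_{p_r})$ together with the $\equiv_\emptyset$-class of $E_{p_1}\cdots E_{p_r}$. Since $|E_p|\le kn$, the number of colors is bounded independently of $N$. So we can fix a bounded $N$ for which Ramsey's theorem gives indices $p_1<\dots<p_{2n+k}$ with a common value $j$ of $j_p$ and with $E_{p_1},\dots,E_{p_{2n+k}}$ stationary.

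Put $p=p_n$. By (L2), the tuple $F_p$ contains live copies of $E_{p_{n+1}},\dots,E_{p_{2n+k}}$, and $E_{p_1},\dots,E_{p_n}$ followed by these copies is again stationary. At most $k$ of the copies meet $O$. Keep $n$ of the others.

The episodes $E_{p_1},\dots,E_{p_n}$, the $n$ retained copies and $C_p$ form a $\delta$-obstruction of order $n$ for $O$. Its live set consists of stored items of $W$. By Lemma 3.6, the output has value more than $\alpha f(O)$. Lemma 3.9 bounds the memory, and the summary does not depend on $w$. □

## 4 LOWER BOUNDS

### 4.1 Stored Items

**Theorem 4.1.** *Let $w\ge2k$ and $\alpha\le1$. Consider a randomized $\alpha$-estimator that retains at most $s$ items and has unlimited auxiliary memory.*

*(a) If $a_w<\alpha$ and the estimator works for window size $w$, then $s\ge\lfloor\sqrt{w/(2k)}\rfloor/(3k+3)$.*

*(b) If $b_w<\alpha$ and the estimator works for insertion-only streams of length $w$, then $s\ge\lfloor w/k\rfloor/(3k)$.*

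*Proof.* (a) Take an obstruction of order $w$ with ratio less than $\alpha$, and let $\Lambda$ be its live set. The ratio is below $1$, so $O\not\subseteq\Lambda$. Hence some block is hiding, and $|\Lambda|\ge w$.

Trim the obstruction to order $n=\lfloor\sqrt{w/(2k)}\rfloor$, keeping the name $\Lambda$ for the original live set. Since $kn^2+kn\le w$, for each $p\le n$ we can choose a tuple $Z_p$ from $\Lambda$ such that $F_p\cdots F_nCZ_p$ consists of exactly $w$ distinct items. Consider the following streams, where the bar marks the start of the final window:
$$\begin{aligned}
\mathrm{No}_p&=E_1\cdots E_{p-1}\mid F_p\,F_{p+1}\cdots F_n\,C\,Z_p,\\
\mathrm{Mid}_p&=E_1\cdots E_{p-1}\mid E_p\,F_{p+1}\cdots F_n\,C\,Z_p.
\end{aligned}$$
Obtain $\mathrm{Yes}_p$ from $\mathrm{Mid}_p$ as follows. In each hiding block of $E_p$ and of $C$, choose a uniformly random position and put there the item $o_i$ that the block hides.

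All three streams are restrictions of one instance. The final window of $\mathrm{No}_p$ lies in $\Lambda$, and that of $\mathrm{Yes}_p$ contains $O$.

Choose $p$ uniformly and run the estimator on the three streams with the same random bits. With probability at least $2/3$, its output on $\mathrm{No}_p$ is at most $\mathrm{OPT}(\Lambda)<\alpha f(O)$. With probability at least $2/3$, its output on $\mathrm{Yes}_p$ is at least $\alpha f(O)$. So these outputs differ with probability at least $1/3$. We now fix the random bits and bound this probability from above, identifying items by their positions.

*Step 1: $\mathrm{No}_p$ and $\mathrm{Mid}_p$.* Consider the prefix that precedes $C$. By stationarity, in both streams and for every $p$, it is $\equiv_\emptyset$-equivalent to $E_1\cdots E_n$. The run on this prefix is therefore always the same.

At the end of the prefix, the estimator retains at most $s$ positions, and they meet at most $s$ of the $n$ terms. If they miss the $p$-th term, the two runs stay identical, because the streams agree at all other positions. So these runs differ with probability at most $s/n$.

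*Step 2: $\mathrm{Mid}_p$ and $\mathrm{Yes}_p$.* The run on $\mathrm{Mid}_p$ is independent of the chosen positions. At the end of each hiding block, it retains at most $s$ of the block's $n$ positions. So, except with probability $ks/n$, no chosen position is retained at the end of its block.

In that event the two runs agree, by induction on the queries. A query that avoids the chosen positions refers to the same items in both streams. A query that includes a chosen position is made during that position's block $B$, and includes no other chosen position. Its remaining items lie in $B$ or precede $B$ in $\mathrm{Mid}_p$. By (O1) or (O3), $B\cup\{o_i\}$ is symmetric over all the items that precede $B$. The answers are therefore equal.

Combining the two steps gives $(k+1)s/n\ge1/3$.

(b) Take a flat obstruction of order $w$ with ratio less than $\alpha$, and trim it to order $n=\lfloor w/k\rfloor$. Pad $C$ to length $w$ with items of $\Lambda$. This stream serves as both $\mathrm{No}$ and $\mathrm{Mid}$, and Step 2 gives $ks/n\ge1/3$. □

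*Proof of Theorem 1.1.* Theorems 3.8 and 3.12 give the upper bounds below $\alpha_{\rm ins}$, and storing the window gives $O(w)$. For the lower bounds, $a_w\le\alpha_{\rm win}$ and $b_w\le\alpha_{\rm ins}$ for every $w$, so Theorem 4.1 applies. Part (b) applies to sliding windows as well. □

Since $a_w\le\alpha_{\rm win}$, an algorithm for a single window size already suffices.

**Corollary 4.2.** *Suppose that, for one value $w\ge2k$, a selection problem has a randomized $\alpha$-estimator that retains fewer than $\lfloor\sqrt{w/(2k)}\rfloor/(3k+3)$ items. Then, for every $\alpha'<\alpha$, it has a deterministic $\alpha'$-approximation that stores $O(1)$ items and works for all window sizes.*

### 4.2 Bits

The lower bounds do not rely on items being stored one by one. Suppose that each item has a distinct name in $\{1,\dots,u\}$, revealed on arrival. The algorithm keeps $S$ arbitrary bits between arrivals. It may query $g$ on any list of names, and receives an error if one of them has not arrived. Let $q\ge1$ bound the total number of names it submits during the first $2w$ arrivals.

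**Theorem 4.3.** *If $u\ge(4w^2q)^2$, then Theorem 4.1 holds in this model with $s$ replaced by $2S/\log_2u+2$.*

*Proof.* All streams above have length at most $2w$. Give the positions $1,\dots,2w$ uniformly random distinct names, the same in all streams. Say that a position is *recalled after time $\tau$* if it is at most $\tau$ and its name is submitted after time $\tau$.

Both steps of the proof remain valid with "retained at time $\tau$" replaced by "recalled after time $\tau$". In Step 1 we count positions recalled in any of the $n$ runs on $\mathrm{No}_1,\dots,\mathrm{No}_n$. In Step 2 we use the run on $\mathrm{Mid}_p$. It remains to bound the expected number of recalled positions.

Fix the random bits and the names after $\tau$. The runs in question can be simulated from the state at time $\tau$, using at most $wq$ lookups that return the position, if any, bearing a given name. Start this simulation from a fixed state, and stop it after $wq$ lookups. Given the earlier lookups, a new name belongs to a position at most $\tau$ with probability at most $2w/(u-2w-wq)\le4w/u$. So the simulation finds $L$ or more such positions with probability at most $(4w^2q/u)^L\le u^{-L/2}$.

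By a union bound over states, $L$ or more positions are recalled with probability at most $2^Su^{-L/2}$. Summing over $L$, the expected number is at most $2S/\log_2u+2$. □

Our algorithms make polynomially many queries and use $O(\log u)$ bits per stored item. Thus, when $q$ is a sufficiently large polynomial in $w$ and $u\ge(4w^2q)^2$ is polynomial too, the three regimes take $O(\log w)$, $\Theta(\sqrt w\log w)$ and $\Theta(w\log w)$ bits.

## 5 EXAMPLES OF APPLICATIONS

In this section we only reason about exact obstructions. The algorithms are then supplied by Theorem 3.12.

### 5.1 Subadditive Objectives

Suppose that the feasible sets are downward closed, that $f$ is subadditive on them, and that its nonzero values are at least $m$. The reduction in [3] turns an insertion-only ratio $\alpha$ into nearly $\alpha^2/2$. In terms of thresholds, the loss is at most a factor of two.

**Proposition 5.1.** *For such a selection problem, $\alpha_{\rm win}\ge\alpha_{\rm ins}/2$.*

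*Proof.* Take an obstruction of order $n$. Put $\mu=\mathrm{OPT}(\Lambda)$, $O'=(o_1,\dots,o_j)$ and $O''=(o_{j+1},\dots,o_\ell)$. If $f(O')>0$, then $E_1$ is a flat obstruction for $O'$, and $\mathrm{OPT}(E_1)=\mathrm{OPT}(F_1)\le\mu$. Hence $b_nf(O')\le\mu$. Using $C$ in the same way gives $b_nf(O'')\le\mu$. By subadditivity, $b_nf(O)\le2\mu$, so $a_n\ge b_n/2$. □

### 5.2 Diversity Maximization

Let $k\ge2$. Let $\mathcal G$ be a nonempty family of loopless multigraphs on $k$ vertices, closed under relabeling, each with exactly $K\ge1$ edges. The *diversity* of a set of $k$ points is the minimum over $\mathcal G$ of the average edge length. Other sets have value $0$.

Up to normalization, this covers the ten measures of [3]: remote-edge, clique, tree, cycle, $t$-trees, $t$-cycles, star, bipartition, pseudoforest and matching. Here $t<k$ and cycles have at least two points. The instances are all pseudometrics $d$ with values in $[0,1]$, and the oracle reports distances.

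**Proposition 5.2.** *Let $m\le2/3$. For every diversity measure, $\alpha_{\rm ins}=1/2$ and $\alpha_{\rm win}\ge1/3$. If no graph in $\mathcal G$ has an isolated vertex, then $\alpha_{\rm win}\le1/(2+1/K)$.*

*Proof.* Take an obstruction of order $n\ge k$ and put $\mu=\mathrm{OPT}(\Lambda)$. Since $f(O)>0$, we have $\ell=k$. For $i\le j$, let $e_i$, $e'_i$ and $y_i$ be the first items of the $i$-th block of $E_1$, $E_2$ and $F_1$, respectively. For $i>j$, let $y_i$ be the first item of the block for $o_i$ in $C$.

A hiding block together with its item $o_i$ is equilateral. The block, or its counterpart in $F_1$, provides $k$ points of $\Lambda$, so the common distance is at most $\mu$. Thus $d(o_i,y_i)\le\mu$ for $i>j$, and $d(o_i,e_i)\le\mu$ for $i\le j$. For $i\le j$, conditions (O2) and (O1) also give
$$d(e_i,y_i)=d(e_i,e'_i)=d(e_i,o_i)\le\mu,$$
so $d(o_i,y_i)\le2\mu$.

Now let $h<i$. If $i>j$, then $d(y_h,o_i)=d(y_h,y_i)$ by (O3), and therefore
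$$d(o_h,o_i)\le d(o_h,y_h)+d(y_h,y_i).$$
If $i\le j$, then
$$d(o_h,o_i)\le\mu+d(e_h,o_i)=\mu+d(e_h,e_i)=\mu+d(y_h,y_i).$$
In all cases $d(o_h,o_i)\le d(y_h,y_i)+2\mu$, and the error term is at most $\mu$ when the obstruction is flat. Since $f(\{y_1,\dots,y_k\})\le\mu$, we get $f(O)\le3\mu$ in general and $f(O)\le2\mu$ in the flat case.

For the upper bounds, first put all distances equal to $1/3$, except that the $o_i$ are at distance $2/3$ from one another. With $k$ hiding blocks, this is a flat obstruction of ratio $1/2$, of any order.

Next take $j=1$, with all blocks hiding, and form the four layers
$$\{o_1\},\qquad \textstyle\bigcup_pE_p,\qquad \bigcup_pF_p,\qquad C\cup\{o_2,\dots,o_k\}.$$
Join any two items in the same or adjacent layers by an edge of length $1/3$, except for pairs among $o_2,\dots,o_k$. The shortest-path metric satisfies (O1)–(O3), and $\mathrm{OPT}(\Lambda)=1/3$. Distances in $O$ are at least $2/3$, and those at $o_1$ equal $1$. If every graph in $\mathcal G$ has an edge at $o_1$, then $f(O)\ge(2+1/K)/3$. □

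The condition on isolated vertices holds for all the listed measures except remote-edge with $k>2$ and remote $t$-trees. So eight of the ten have a nonempty $\Theta(\sqrt w)$ regime. For the diameter, where $k=2$ and $K=1$, the thresholds are exactly $1/3$ and $1/2$. Between them the randomized complexity is $\Theta(\sqrt w)$, which sharpens the $\Omega(w^{1/3})$ bound of [6].

### 5.3 Metrics of Negative Type

A function $d$ has *negative type* if $d(x,y)=\|\phi(x)-\phi(y)\|^2$ for some map $\phi$ into a Euclidean space. Examples are $\ell_1$, Euclidean and Jaccard distances, and $(1-\kappa)/2$ for a positive semidefinite kernel $\kappa$ with unit diagonal.

**Theorem 5.3.** *Consider a selection problem whose oracle reports a function $d$ of negative type with values in $[0,1]$. Suppose that, for each size up to $k$, the objective $f(Y)$ is a fixed continuous function of the values of $d$ on $Y$. Then $\alpha_{\rm win}=\alpha_{\rm ins}$.*

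*Proof.* Assume $\alpha_{\rm win}<1$, and fix $n$ and $\epsilon>0$. For a large $N\ge n$, take an obstruction of order $N$ with ratio at most $\alpha_{\rm win}+\epsilon$. Shorten its blocks to $n$ items, but keep all $2N$ terms of the sequence. Each $E_p$, each $F_p$ and $C$ now has at most $kn$ items.

Fix a position. Let $e_p$ and $y_p$ be the images under $\phi$ of the items in that position of $E_p$ and $F_p$. By stationarity, these $2N$ points are pairwise equidistant. Hence the vectors $e_p-y_p$ are pairwise orthogonal, with norm at most $1$, and the centroid $z$ is equidistant from all $2N$ points. For $x\in C$ we have $\|\phi(x)-z\|\le1$ and
$$\|\phi(x)-y_p\|^2-\|\phi(x)-e_p\|^2=2\langle\phi(x)-z,\ e_p-y_p\rangle .$$
By Bessel's inequality, the squares of these differences sum over $p$ to at most $4$.

Sum over all positions and all $x\in C$. For some $p$, every such difference is then at most $2kn/\sqrt N$ in absolute value. The values of $d$ within $E_p$ equal those within $F_p$. By uniform continuity, for large $N$,
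$$\mathrm{OPT}(E_p\cup C)\le\mathrm{OPT}(F_p\cup C)+\epsilon .$$
By (O1)–(O3), $E_pC$ is an episode for $O$ over $\emptyset$. It is therefore a flat obstruction of order $n$, and $b_n\le\alpha_{\rm win}+\epsilon+\epsilon/m$. As $n$ and $\epsilon$ were arbitrary, $\alpha_{\rm ins}\le\alpha_{\rm win}$. □

The theorem applies, for instance, to the log-determinant objective for active set selection studied in [8]. For diversity, we can also remove the normalization of the distances.

**Corollary 5.4.** *Fix a diversity measure, $k$, and $\epsilon>0$. Suppose the nonzero distances lie in a known range $[1,\Delta]$. There is a deterministic sliding window algorithm that stores $O_{k,\epsilon}(\log2\Delta)$ points and has ratio $1/3-\epsilon$ in every metric. There is one with the same memory bound and ratio $1/2-\epsilon$ in every metric of negative type, independently of the dimension.*

*Proof.* Assume $\epsilon\le1/2$ and put $m=\epsilon/(4K)$. The function $\psi_\lambda(x)=1-e^{-x/\lambda}$ is increasing and subadditive, so $\psi_\lambda\circ d$ is a pseudometric with values in $[0,1]$. It has negative type if $d$ does, because $e^{-d/\lambda}$ is then a positive semidefinite kernel by Schoenberg's theorem [16].

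The inequalities in the proof of Proposition 5.2 hold in every subclass of metrics. So Theorem 3.12 gives any ratio $\alpha<1/3$ for the transformed distances, and with Theorem 5.3 any $\alpha<1/2$ in the negative type case.

Let $v\in[1/K,\Delta]$ be the optimum of the window; the case $v=0$ is trivial. Let $\lambda$ be a power of two in $[Kv/\epsilon,\,2Kv/\epsilon]$. By subadditivity, the transformed optimum is at least
$$\psi_\lambda(Kv)/K\ge(1-\epsilon)v/\lambda\ge m .$$
Since $\lambda\psi_\lambda(x)\le x$, an $\alpha$-approximation for the transformed distances has true value at least $\alpha(1-\epsilon)v$. Run one copy for each of the $O(\log(2K\Delta))$ candidates for $\lambda$, and return the best output. □

## 6 CONCLUSION

For selection problems in the oracle model, expiration either costs nothing in the order of memory or raises it from constant to $\Theta(\sqrt w)$, at every ratio other than the two thresholds. Obstructions decide which case holds, and one summary attains every ratio below the first threshold.

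Several questions remain. The first is which problems reach $\alpha_{\rm win}$ with memory polynomial in $k$ and $1/\epsilon$. The second concerns covering objectives such as $k$-center, whose value depends on every item in the window. The bounds of [12] show the same pattern, but our proof does not apply to them. The third concerns oracles on ordered tuples. Theorem 1.1 cannot extend to these unchanged: with comparisons, the maximum takes one item in insertion-only streams and $\Omega(w)$ in windows, as a decreasing stream shows. It would be interesting to know which growth rates occur there.
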